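# Non-Monotone Fair Submodular Maximization over a Matroid Loses a Second Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Halabi, Tarnawski, Norouzi-Fard and Vuong studied non-monotone submodular maximization over a matroid with group fairness bounds. If the feasible polytope contains a point of $\ell_\infty$-norm $r$, they obtain a $(1-r-\epsilon)/4$-approximation that is fair in expectation, and their hardness bound is $1-r$. For monotone objectives, an exactly fair $\Omega(1/\log n)$-approximation has since been found. We show that these two algorithmic guarantees cannot be combined. With quasi-polynomially many value queries, no exactly fair algorithm beats $O\big((1-r)(\log\log n/\log n)^2\big)$. The bound is unconditional, holds for $r$ as small as $n^{-1/2}$, and already applies to perfect matchings in series-parallel graphs. For explicitly given directed cut functions we prove a nearly logarithmic hardness, and we nearly match it with an algorithm for graphs of bounded treewidth.

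## 1 Introduction

Automated selection of committees, summaries or recommendations can leave some groups under-represented. A common safeguard is to color each item by a sensitive attribute and to bound the number of selected items of each color from both sides (Celis et al., 2018). If the selection must also be independent in a matroid and its quality is a submodular function, we obtain *fair matroid submodular maximization* (FMSM).

Without fairness, giving up monotonicity costs only a constant factor. Over a matroid, monotone objectives admit a $(1-1/e)$-approximation (Calinescu et al., 2011) and non-monotone ones a $0.401$-approximation (Buchbinder and Feldman, 2024).

With fairness, the lower bounds may force harmful items into almost every solution. El Halabi et al. (2024) quantified this obstacle. Call an instance *$r$-spread* if some distribution over feasible sets contains each item with probability at most $r$. On such instances they achieve a ratio of $(1-r-\epsilon)/4$ if fairness is required only in expectation, or if the objective is decomposable. For uniform matroids they achieve $0.401(1-r)$. Building on Vondrák (2013), they also show that beating $1-r$ takes exponentially many queries, for $r\in\{\frac12,\frac23,\dots\}$.

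For monotone objectives, exact fairness is now well understood. Chekuri et al. (2026) reduced the problem to submodular orienteering, which gives an $\Omega(1/\log n)$-approximation in quasi-polynomial time. Belgi and Nutov (2026) made the running time polynomial. Chekuri et al. also ruled out a ratio of $\omega(\log\log n/\log n)$, assuming the projection games conjecture and that NP has no subexponential-time Las Vegas algorithms.

So two barriers are known for non-monotone FMSM: the factor $1-r$ and a single logarithm. It is natural to expect an $\Omega((1-r)/\log n)$-approximation. We show that none exists.

### 1.1 Our contributions

Table 1 compares our results with earlier ones.

**Table 1.** Approximation ratios on $r$-spread instances with $n$ items.

| Objective | Fairness | Algorithm | Hardness |
|---|---|---|---|
| Monotone | exact | $\Omega(1/\log n)$ (Belgi and Nutov) | $O\big(\frac{\log\log n}{\log n}\big)$, conditional (Chekuri et al.) |
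| Non-monotone | in expectation | $(1-r-\epsilon)/4$ (El Halabi et al.) | |
| Non-monotone, decomposable | exact | $(1-r-\epsilon)/4$ (El Halabi et al.) | $1-r+\epsilon$ (El Halabi et al.) |
| Non-monotone | exact | | $O\big((1-r)(\frac{\log\log n}{\log n})^2\big)$ (**Cor. 3.2**) |
| Directed cut, bounded treewidth | exact | $\Omega((1-r)/\log n)$ (**Thm. 4.2**) | $1/\log^{1-\delta}n$, conditional (**Thm. 4.1**) |

Our main result is an unconditional lower bound in the value oracle model (Theorem 3.1 and Corollary 3.2). It strengthens the $1-r$ barrier by a factor of almost $\log^2 n$. It also separates non-monotone from monotone FMSM on instances where no item comes close to being forced.

The second logarithm comes from a tree of nested choices. At each node, a reward is earned by omitting certain items, and omitting an item forfeits the whole subtree below it. In a tree of depth $h$, a solution that knows which items matter omits a $1/h$ fraction at every level and earns $\Omega(h)$. A solution that does not know earns only in proportion to what it forfeits, and these amounts sum to at most $1$. We make this gap multiply with both known barriers.

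The same tree makes even directed cut functions hard to approximate within any constant, for every fixed $r>0$ (Theorem 4.1). For these functions we give an $\Omega((1-r)/\log n)$-approximation over perfect matchings in graphs of bounded treewidth (Theorem 4.2). This class contains our hard instances, so there the exponent of the new logarithm is tight. We do not have an algorithm matching Corollary 3.2 for general objectives.

### 1.2 Additional related work

If $r=0$, all lower bounds vanish and FMSM is a case of maximization over two matroids, which admits a constant ratio (Lee et al., 2010). For monotone objectives, Mahabadi et al. (2026) and Chekuri et al. (2026) obtain constant ratios with slightly violated lower bounds. Undirected cut functions admit a $1/2$-approximation under a broad class of constraints on graphs of bounded treewidth (Lee et al., 2016; Koutecký et al., 2018). Our algorithm uses balanced tree decompositions, as do these works and Gupta et al. (2013).

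Several ingredients of our lower bounds are borrowed.

- The matching encoding and the use of parallel alternating paths come from the integrality gap of El Halabi et al. (2024).
- Hiding a planted solution from value queries follows Feige et al. (2011) and Vondrák (2013). The latter also rewards selecting one hidden class while omitting another. His smoothing is designed for a fixed accuracy. We need instance size polynomial in the inverse accuracy, so we smooth explicitly.
- Lemma 3.5 is an oracle version of the recursion behind the lower bounds for Group Steiner Tree (Halperin and Krauthgamer, 2003; Halperin et al., 2007). It supplies the logarithm that was already known.
- Theorem 4.1 composes Label Cover with a set system, in the manner of Feige (1998).

## 2 Preliminaries

Let $V$ be a set of $n$ items with color classes $V_1,\dots,V_C$, and let $\mathcal I$ be a matroid on $V$. The feasible sets are
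$$\mathcal F=\{S\in\mathcal I:\ \ell_c\le |S\cap V_c|\le u_c\ \text{ for all } c\}.$$
FMSM asks to maximize a non-negative submodular function $f$ over $\mathcal F$, and $\mathrm{OPT}$ denotes the optimum. An algorithm may query $f$ on any subset of $V$ and must output a feasible set. We write $x_+=\max\{x,0\}$.

An instance is $r$-spread if the convex hull $P_{\mathcal F}$ of the feasible sets contains a point $x$ with $\|x\|_\infty\le r$. The parameter of El Halabi et al. (2024) is the minimum of $\|x\|_\infty$ over $P_{\mathcal F}\cup(\mathbf 1-P_{\mathcal F})$, so it is then at most $r$.

**Matching instances.** Let $V$ be the edge set of a bipartite multigraph with sides of equal size. The matroid allows one edge at each left vertex. The color of an edge is its right endpoint, and $\ell_c=u_c=1$. Then $\mathcal F$ is the set of perfect matchings.

**Switches.** A *switch* is a bipartite multigraph with sides of equal size and one terminal on each side. A *configuration* is a matching that covers all non-terminals. It covers either both terminals (it is *on*) or neither (it is *off*). A single edge is a switch. We combine disjoint switches in two ways.

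- $\mathrm{ONE}(L_1,\dots,L_k)$ identifies all left terminals and all right terminals. It is on when exactly one $L_i$ is on, and off when all are off.
- The *chain* $(L_1,L_2,L_3)$ identifies the right terminals of $L_1,L_2$ and the left terminals of $L_2,L_3$. The two remaining terminals are its terminals. It is on in the pattern (on, off, on) and off in the pattern (off, on, off).

No other patterns are possible. Using new *auxiliary* edges, define
$$\mathrm{NOT}(L)=(\text{edge},L,\text{edge}),\qquad \mathrm{ALL}(L_1,L_2)=(L_1,\text{edge},L_2).$$
By iteration, $\mathrm{ALL}(L_1,\dots,L_k)$ uses $k-1$ auxiliary edges and forces all $L_i$ to share its state. Everything built from single edges in these ways is series-parallel and has both on and off configurations.

A switch is *plain* if it is built from single edges, its *inputs*, using only ONE and ALL. An off configuration of a plain switch contains no input.

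**Gates.** A *gate* is a continuous, piecewise polynomial function $\Psi(\xi,\zeta)$ of $\xi\in[0,1]^I$ and $\zeta\in[0,1]^Y$ whose right partial derivatives satisfy:

- **(G1)** each $\partial\Psi/\partial\xi_i$ is non-negative, non-increasing in $\xi$, and non-decreasing in $\zeta$;
- **(G2)** each $\partial\Psi/\partial\zeta_z$ is non-increasing in $\zeta$.

**Lemma 2.1.** *Let $(X_i)_{i\in I}$ and $Y$ be disjoint subsets of $V$, let $g_i:2^{X_i}\to[0,1]$ be monotone submodular, and let $\Psi$ be a gate. Then*
$$S\mapsto\Psi\big((g_i(S\cap X_i))_{i\in I},\ (\mathbf 1[z\notin S])_{z\in Y}\big)$$
*is submodular. It is monotone if $Y=\emptyset$.*

See Appendix A.1 for the proof.

## 3 General case

In this section we prove the following trade-off between ratio and query complexity.

**Theorem 3.1.** *Let $r\in(0,1)$, and let $h\ge4$ and $m\ge (h/(1-r))^{24}$ be integers. There is an $r$-spread matching instance on a series-parallel multigraph with at most $\lceil 1/r\rceil m^{5h}$ edges with the following property. For every randomized algorithm that makes at most $e^{\sqrt m/4}$ value queries, there is a non-negative submodular $f$ with $\mathrm{OPT}>0$ on which its output $S$ satisfies*
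$$\mathbb E[f(S)]\le \frac{250\,(1-r)}{h^2}\,\mathrm{OPT}.$$

**Corollary 3.2.** *The following hold for $r$-spread instances with at most $n$ items, for all sufficiently large $n$.*

*(a) Fix $c\ge1$ and let $n^{-1/2}\le r\le 1-(\ln n)^{-c}$. Every algorithm that makes at most $\exp((\ln n)^c)$ queries has ratio*
$$O\!\left((1-r)\Big(\frac{\log\log n}{\log n}\Big)^2\right).$$

*(b) Fix $r,\alpha\in(0,1)$. A ratio of $\alpha(1-r)$ requires $\exp(n^{\Omega(\sqrt\alpha)})$ queries.*

*Proof.* For (a), apply Theorem 3.1 with $m=\lceil(\ln n)^{24(c+1)}\rceil$ and $h=\lfloor \ln n/(15\ln m)\rfloor$. The instance has at most $2n^{1/2}n^{1/3}\le n$ edges. For (b), take $h=\lceil16/\sqrt\alpha\rceil$ and $m=\lfloor(n/\lceil1/r\rceil)^{1/(5h)}\rfloor$. ∎

### 3.1 The constraint

Fix a plain switch $\Lambda$ with $|\Lambda|$ edges, and integers $h,N\ge2$ and $s,d\ge1$. Take the complete $N$-ary tree with depths $0,\dots,h$. Give a node $v$ of depth $i$ the weight $q_v=N^{-i}$. The internal nodes have total weight $h$.

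Each node $v$ receives a set $Z_v$ of $s$ new edges and the switch
$$L'_v=\mathrm{NOT}\big(\mathrm{ONE}(\mathrm{NOT}(z):z\in Z_v)\big).$$
This switch is on when all of $Z_v$ is used, and off when exactly one edge of $Z_v$ is missing. For a leaf, let $L_v=L'_v$. For an internal node, take a copy $\Lambda_v$ of $\Lambda$ and let
$$L_v=\mathrm{ALL}\Big(L'_v,\ \Lambda_v,\ \big(\mathrm{ONE}(L_{v'},\text{edge})\big)_{v'\text{ child of }v}\Big).$$

The graph is $\mathrm{ONE}(L_{\rm root},\text{edge})$, and its perfect matchings are its on configurations. Finally, replace every edge other than the inputs of the $\Lambda_v$ and the edges of the $Z_v$ by $d$ parallel copies. Our objectives ignore the copied edges.

Given a perfect matching $S$, call $v$ *alive* if $L_v$ is on, and *dead* otherwise. For internal $v$, let $Y_v$ be the union of the sets $Z_{v'}$ over its children. Let $b_v$ be the fraction of $Y_v$ missing from $S$.

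**Lemma 3.3.** *The graph has at most $2dN^h(|\Lambda|+3s+5)$ edges, and the following hold.*

*(a) The parent of an alive node is alive. If $v$ is alive, then $Z_v\subseteq S$, and $\Lambda_v$ (if present) is on. If $v$ is dead, then exactly one edge of $Z_v$ is missing, and $\Lambda_v$ is off. Conversely, any alive nodes, missing edges and configurations of the $\Lambda_v$ that obey these rules extend to a perfect matching.*

*(b) The instance is $\max\{1-1/s,\,1/d\}$-spread.*

*(c) Every perfect matching satisfies $\sum_{v\text{ alive, internal}}q_vb_v\le1/s$.*

*(d) If the root is alive and every alive internal node has exactly $N/h$ dead children, then the alive internal nodes have total weight at least $h/2$.*

*Proof.* There are at most $2N^h$ nodes. Each accounts for $3s+2$ edges in $L'_v$, at most $|\Lambda|$ in $\Lambda_v$, and at most three others. Part (a) follows from the definitions of the operations.

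For (b), make every node dead. Choose the missing edge of each $Z_v$, and the copy of each copied edge in use, uniformly at random. No input of any $\Lambda_v$ is used.

For (c) and (d), let $a_i$ be the fraction of nodes of depth $i$ that are alive. Depth $i$ contributes $(a_i-a_{i+1})/s$ to the sum in (c), which therefore telescopes to at most $1/s$. In (d) we have $a_i=(1-1/h)^i$, so $\sum_{i<h}a_i\ge(1-1/e)h$. ∎

### 3.2 The objective

For the rest of Section 3, set
$$s=\Big\lfloor\frac1{1-r}\Big\rfloor,\quad d=\Big\lceil\frac1r\Big\rceil,\quad N=mh,\quad t=hs,\quad \varepsilon=\frac1{h^2s},\quad \eta=\frac{\varepsilon^2}{t^2},\quad T=\frac{2t}{\eta}=2h^7s^5.$$

We use two kinds of gates. Both take a matrix $\xi\in[0,1]^{m\times T}$ with one *hidden* entry in each row. Write
$$P=\frac1m\sum_{\text{all entries}}\xi_{ia},\qquad y=\frac1m\sum_{\text{hidden entries}}\xi_{ia},\qquad \hat y=(y-\eta)_+ .$$
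Note that $y\le\min\{1,P\}$. Each gate has a *null* version, marked by a superscript $0$, that does not depend on which entries are hidden.

**Covering gates.** These have no argument $\zeta$:
$$\Psi=1-(1-\hat y)\Big(1-\frac{P-\hat y}2\Big)_+^2,\qquad \Psi^0=1-\Big(1-\frac P2\Big)_+^2 .$$

**Lemma 3.4.** *$\Psi$ is a gate with values in $[0,1]$, and $\Psi\ge y-\eta$. Moreover, $\Psi=\Psi^0$ whenever $y\le\eta$ or $P\ge t$.*

The proof is in Appendix A.2.

Let $\Lambda_0$ be a single edge and let $g_0$ be its indicator function. Define
$$\Lambda_{j+1}=\mathrm{ALL}_{i\in[m]}\ \mathrm{ONE}_{a\in[T]}\ (\text{a copy of }\Lambda_j).$$
Let $g_{j+1}$ be a covering gate applied to the functions $g_j$ of these $mT$ copies. Every gate has its own hidden entries. Define $g_j^0$ in the same way from null gates. By Lemma 2.1, $g_j$ is monotone submodular. By induction, $|\Lambda_j|\le2(mT)^j-1$.

**Lemma 3.5.** *Some on configuration of $\Lambda_j$ has $g_j\ge1-j\eta$. Every configuration has $g^0_j\le4/(j+4)$.*

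*Proof.* For the first claim, recursively turn on the hidden copy in every row and use $\Psi\ge y-\eta$.

The second claim holds for $j=0$. In a configuration of $\Lambda_{j+1}$, at most one copy in each row is on, and copies that are off have value $0$. Hence $P\le\gamma:=4/(j+4)$, and
$$g^0_{j+1}\le\gamma-\frac{\gamma^2}{4}=\frac{4(j+3)}{(j+4)^2}\le\frac4{j+5}.\qquad∎$$

**Reward gates.** These also take a matrix $\zeta\in[0,1]^{m\times t}$ with one hidden entry in each row. Let $b$ be the average of all entries of $\zeta$, let $w$ be the average of its hidden entries, and let $D=w-b$.

We want a gate that is large when $y$ and $w$ are both near $1$, but is only of order $bP$ on typical arguments. Let $\rho$ be the function that vanishes for $D\le\varepsilon/2$ and has derivative
$$\rho'(D)=\min\{1,(D/\varepsilon-1/2)_+\}.$$
It satisfies $(D-\varepsilon)_+\le\rho(D)\le D_+$. Define
$$\lambda=(1-P/t)_+,\qquad K=\hat y\,(D-\varepsilon)+\min\{y,\eta\}\,\rho(D),$$
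$$\Phi^0=3t(b+\varepsilon)(1-\lambda^2)+\varepsilon b(1-b),\qquad \Phi=\Phi^0+\lambda^2K .$$

**Lemma 3.6.** *$\Phi$ is a non-negative gate, and:*

*(a) $\Phi=\Phi^0$ if $P\ge t$, and also if both $y\le\eta$ and $D\le\varepsilon/2$;*

*(b) $\Phi^0\le6(b+\varepsilon)P+\varepsilon/4$;*

*(c) $\Phi\ge1/2$ if $y\ge1-h\eta$, $w=1$ and $b=1/t$.*

*Proof sketch.* The correction $K$ is concave in $y$. It is convex in $D$, but only with weight $\eta$, and the term $\varepsilon b(1-b)$ outweighs this. The first term of $\Phi^0$ absorbs the effects of the cutoff $\lambda^2$ and of subtracting $b$ from $w$. The full proof is in Appendix A.2. ∎

Now apply Section 3.1 with $\Lambda=\Lambda_{h+1}$. For an internal node $v$, arrange $Y_v$ in $m$ rows of length $t$, each consisting of the sets $Z_{v'}$ of $h$ children. Let $\Phi_v(S)$ be a reward gate with the following arguments:

- $\xi$ lists the values of $g_h$ on the $mT$ copies of $\Lambda_h$ inside $\Lambda_v$;
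- $\zeta$ indicates the edges of $Y_v$ that are missing from $S$.

Set
$$f(S)=\sum_{v\text{ internal}}q_v\,\Phi_v(S),$$
and obtain $f^0$ by replacing every gate by its null version. By Lemmas 2.1 and 3.6, $f$ is non-negative and submodular for every choice of hidden entries.

### 3.3 Hardness

**Lemma 3.7.** *For every choice of hidden entries, $\mathrm{OPT}\ge h/4$. Every perfect matching $S$ has $f^0(S)\le31/(hs)$.*

*Proof.* Make the root alive and proceed downward. At an alive internal node $v$, omit the $m$ hidden edges of $Y_v$. They belong to $m=N/h$ distinct children. Make these children dead and keep the others alive. In each row of $\Lambda_v$, give the hidden copy of $\Lambda_h$ the configuration from Lemma 3.5.

By Lemma 3.3(a), these choices extend to a perfect matching. By Lemma 3.6(c), each alive internal node has $\Phi_v\ge1/2$. Lemma 3.3(d) then gives $\mathrm{OPT}\ge h/4$.

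Now evaluate $f^0$ on any perfect matching. The reward gate at $v$ has $P=0$ if $v$ is dead. It has $P\le4/h$ if $v$ is alive, by Lemma 3.5. By Lemmas 3.6(b) and 3.3(c),
$$f^0(S)\le\frac{24}h\Big(\frac1s+h\varepsilon\Big)+\frac{h\varepsilon}4=\frac{24+24/h+1/4}{hs}\le\frac{31}{hs}.\qquad∎$$

*Proof of Theorem 3.1.* The instance is $r$-spread by Lemma 3.3(b). Since $m\ge(hs)^{24}$, we have $h,s,T\le m$. So the number of edges is at most
$$2dm^{2h}(2m^{2h+2}+3s+5)\le dm^{5h}.$$
There are fewer gates than inputs, so the same count with $d=1$ bounds the number of gates by $m^{5h}$.

Choose the hidden entry of every row of every matrix independently and uniformly. Fix any set $S\subseteq V$, feasible or not. Consider the arguments that the gates receive when $f^0(S)$ is evaluated; these are not random. Call a gate *bad* if, on these arguments, either $P<t$ and $y>\eta$, or it is a reward gate with $D>\varepsilon/2$.

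Both $y$ and $w$ are averages of $m$ independent variables in $[0,1]$. We have $\mathbb E[w]=b$, and if $P<t$ then $\mathbb E[y]=P/T<\eta/2$. By Hoeffding's inequality, a gate is bad with probability at most
$$e^{-m\eta^2/2}+e^{-m\varepsilon^2/2}\le2e^{-\sqrt m/2},$$
where we used $\varepsilon\ge\eta\ge(hs)^{-6}\ge m^{-1/4}$. If no gate is bad, then Lemmas 3.4 and 3.6(a) show, by induction from the bottom, that every gate has the same arguments and value in $f(S)$ as in $f^0(S)$. Hence
$$\Pr[f(S)\ne f^0(S)]\le2m^{5h}e^{-\sqrt m/2}.$$

Fix the random bits of the algorithm and answer its queries by $f^0$, up to the allowed number. Its queries and output form a fixed list of at most $2e^{\sqrt m/4}$ sets. The probability that $f$ differs from $f^0$ on one of them is at most
$$4m^{5h}e^{-\sqrt m/4}\le\frac1m\le\frac1{h^2s}.$$
The first inequality holds because $6h\ln m\le144\,m^{1/12}\le\sqrt m/4$ for $m\ge4^{24}$.

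Otherwise the algorithm behaves identically on $f$. Its output then has $f(S)=f^0(S)\le124\,\mathrm{OPT}/(h^2s)$ by Lemma 3.7. Averaging over the random bits as well gives
$$\mathbb E\Big[\frac{f(S)}{\mathrm{OPT}}\Big]\le\frac{125}{h^2s}\le\frac{250(1-r)}{h^2}.$$
Some fixed choice of hidden entries therefore satisfies the same bound. ∎

**Remark 3.8.** Large fairness bounds do not remove the hardness. For any $\ell\ge1$, add for each color $\ell-1$ new matroid blocks of capacity one, each consisting of $d$ valueless items of that color. Set $\ell_c=u_c=\ell$. The number of blocks now equals $\sum_c\ell_c$, so every feasible set uses every block. Its old items thus form a perfect matching, and the instance is still $r$-spread.

## 4 Directed cut case

A *directed cut function* is given explicitly by weights $c_{ez}\ge0$ on ordered pairs of distinct items:
$$f(S)=\sum_{e\ne z}c_{ez}\,\mathbf 1[e\in S,\ z\notin S].$$
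This class isolates the effect of non-monotonicity. A sum of non-negative *monotone* submodular terms on two items each is within a factor $2$ of an affine function. It therefore admits a $1/2$-approximation by linear optimization over $\mathcal F$.

### 4.1 Hardness

**Theorem 4.1.** *Fix $r,\delta\in(0,1)$. Consider directed cut functions on $r$-spread matching instances in series-parallel multigraphs. There is no polynomial-time constant-factor approximation unless $\mathrm P=\mathrm{NP}$. There is no quasi-polynomial-time $(1/\log^{1-\delta}n)$-approximation unless NP has quasi-polynomial-time algorithms.*

*Proof sketch.* We place a Label Cover instance at every internal node of the tree from Section 3.1. The switch $\Lambda_v$ chooses the left labels, and the dead children encode the right labels. A satisfying labeling earns $1$ at a node while making only a $1/h$ fraction of its children dead. If no good labeling exists, a node earns at most $b_v+1/h$. Lemma 3.3 turns this into a gap of $h/2$ versus $2$. The full proof is in Appendix A.3. ∎

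### 4.2 An algorithm for bounded treewidth

**Theorem 4.2.** *On $r$-spread matching instances in multigraphs of fixed treewidth, directed cut functions admit a deterministic polynomial-time $\Omega((1-r)/\log n)$-approximation.*

The key fact is that spreadness largely survives when we fix how a matching meets a small separator.

Let $B$ be a set of edges. A vertex incident to $B$ is *interior* if all its edges lie in $B$, and is a *boundary* vertex otherwise. Let $\mathcal M(B,\tau)$ be the family of matchings in $B$ that cover exactly the vertex set $\tau$. We call $\tau$ a *state* if it contains all interior vertices and $\mathcal M(B,\tau)\neq\emptyset$. An edge of $B$ is *avoidable* in state $\tau$ if some member of $\mathcal M(B,\tau)$ omits it.

**Lemma 4.3.** *Suppose the instance is $r$-spread and $B$ has at most $\omega$ boundary vertices. Let $p$ be non-negative weights supported on the edges avoidable in a state $\tau$. Then some member of $\mathcal M(B,\tau)$ omits weight at least $(1-r)\,p(B)/(\omega+2)$.*

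The proof is in Appendix A.3.

*Proof of Theorem 4.2.* For fixed treewidth, a rooted binary tree decomposition of constant width and depth $O(\log n)$ can be computed in polynomial time (Bodlaender, 1988). Assign each edge to a bag that contains both its ends.

Split the edges assigned within a subtree into those of its top bag and the rest. Split the rest between the two child subtrees, and split the edges of a single bag by repeated halving. This gives a binary hierarchy of edge sets with root $V$, singleton leaves and depth $O(\log n)$. The boundary of each set lies in one bag, so it has at most $\omega=O(1)$ vertices. Each set therefore has at most $2^\omega$ states.

Each pair $(e,z)$ is separated by exactly one split. Classify the pairs by the depth of this split and by which child contains $e$. One of the $O(\log n)$ classes contributes $\Omega(\mathrm{OPT}/\log n)$ to the optimum. We process every class as follows and return the best matching found.

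The pairs of a class go from $A_j$ to $B_j$, where the $(A_j,B_j)$ are the splits at one depth. All these sets are disjoint. Define the *score* of a perfect matching $M$ as the total weight of the pairs $(e,z)\in A_j\times B_j$, over all $j$, such that $e\in M$ and $z$ is avoidable in the state of $M\cap B_j$. The score is at least the contribution of the class to $f(M)$.

We can maximize the score exactly. Once the states of $A_j$ and $B_j$ are fixed, the $j$-th part of the score is linear in $M\cap A_j$. It is therefore maximized by a weighted matching computation. Dynamic programming over the states of the higher sets combines these solutions.

Let $M$ have maximum score. For each $j$, put $p(z)=\sum_{e\in M\cap A_j}c_{ez}$ on the avoidable edges of $B_j$, and $p=0$ on its other edges. Replace $M\cap B_j$ by a matching of minimum $p$-weight in the same state. The result is a perfect matching that agrees with $M$ on every $A_j$. By Lemma 4.3, its value is at least $(1-r)/(\omega+2)$ times the score of $M$. ∎

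## 5 Future directions

The main question is whether two logarithms suffice: *does non-monotone FMSM admit an $\Omega((1-r)/\log^2n)$-approximation?* We know of no algorithm with ratio $(1-r)/\mathrm{polylog}\,n$, even in quasi-polynomial time. Natural first steps are to extend Theorem 4.2 to all bipartite graphs, or to handle all submodular objectives on series-parallel graphs with one more logarithm.

## A Missing proofs

### A.1 Proofs of Section 2

*Proof of Lemma 2.1.* We must show, for distinct $e,e'\notin S$, that adding $e'$ to $S$ does not increase the marginal value of $e$. This condition is symmetric in $e$ and $e'$. It is trivial if either item lies outside $Y\cup\bigcup_iX_i$.

Suppose $e\in X_i$, and let $\Delta\ge0$ be its marginal value for $g_i$. Its marginal value for the composed function is
$$\int_0^\Delta\frac{\partial\Psi}{\partial\xi_i}(\xi+x\mathbf 1_i,\zeta)\,dx\ \ge\ 0 .$$
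Adding $e'$ can only raise $\xi$, lower $\zeta$ and lower $\Delta$. By (G1), the integral does not increase. Its non-negativity also gives monotonicity when $Y=\emptyset$.

The remaining case is $e,e'\in Y$. By (G2), $\Psi(\xi,\cdot)$ is submodular on $\{0,1\}^Y$, and taking complements preserves submodularity. ∎

### A.2 Proofs of Section 3

*Proof of Lemma 3.4.* Both $\hat y$ and $P-\hat y=(P-y)+\min\{y,\eta\}$ are non-negative and non-decreasing in $\xi$. So $\mu=(1-(P-\hat y)/2)_+$ lies in $[0,1]$ and is non-increasing in $\xi$. We have
$$m\frac{\partial\Psi}{\partial\xi_{ia}}=\begin{cases}(1-\hat y)\mu&\text{if the entry is not hidden,}\\ \mu&\text{if it is hidden and }y<\eta,\\ \mu^2&\text{if it is hidden and }y\ge\eta.\end{cases}$$
Since $\mu^2\le\mu$, each derivative is non-negative and non-increasing in $\xi$. This is (G1), and (G2) is vacuous.

From $\Psi=1-(1-\hat y)\mu^2$ we get $\hat y\le\Psi\le1$. If $y\le\eta$, then $\hat y=0$ and $\Psi=\Psi^0$. If $P\ge t\ge4$, then $P-\hat y\ge2$ and $\Psi=\Psi^0=1$. ∎

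*Proof of Lemma 3.6.* Put $\beta=b+\varepsilon$. Let $\Gamma$ be the right derivative of $K$ in $y$. It equals $\rho(D)$ for $y<\eta$ and $D-\varepsilon$ for $y\ge\eta$, so it is non-increasing in $y$. Since $K=\int_0^y\Gamma$, $y\le1$ and $w\le tb$, we have
$$-\beta\le\Gamma\le w,\qquad K\le w\le t\beta,\qquad \frac{\partial\Gamma}{\partial D},\ \frac{\partial K}{\partial D}\in[0,1].\tag{1}$$

Define $A=2\lambda(3\beta-K/t)$. Differentiation gives
$$m\frac{\partial\Phi}{\partial\xi_{ia}}=\begin{cases}A&\text{if the entry is not hidden,}\\ A+\lambda^2\Gamma&\text{if it is hidden.}\end{cases}$$
We check the three parts of (G1) for both expressions.

*They are non-negative.* By (1), $A\ge4\lambda\beta$ and $\lambda^2\Gamma\ge-\lambda\beta$.

*They are non-increasing in $\xi$.* Both vanish for $P\ge t$. For $P<t$, raise one entry of $\xi$ so that $P$ grows at unit speed. Then $y$ grows at a speed $\theta\in\{0,1\}$. By (1), $A$ changes at rate
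$$-\frac2t\Big(3\beta-\frac Kt\Big)-\frac{2\lambda\theta\Gamma}t\le-\frac{4\beta}t+\frac{2\beta}t=-\frac{2\beta}t .$$
The term $\lambda^2\Gamma$ changes at rate $-2\lambda\Gamma/t\le2\beta/t$, apart from a possible downward jump at $y=\eta$. So neither expression increases.

*They are non-decreasing in $\zeta$.* Raise one entry of $\zeta$ so that $b$ grows at unit speed. Then $D$ changes at speed $t-1$ if the entry is hidden, and at speed $-1$ otherwise. By (1), $K$ changes at rate at most $t$, and $\Gamma$ at rate at least $-1$. Hence $A$ changes at rate at least $4\lambda$, and $\lambda^2\Gamma$ at rate at least $-\lambda$.

For (G2), fix $\xi$. Up to an affine function of $\zeta$, the gate equals
$$\lambda^2\min\{y,\eta\}\,\rho(D)-\varepsilon b^2 .$$
The function $\rho'$ is $(1/\varepsilon)$-Lipschitz, and $D$ changes at most $t$ times as fast as $b$. In the units above, raising any entry of $\zeta$ therefore changes any first derivative at rate at most
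$$\eta t^2/\varepsilon-2\varepsilon=-\varepsilon<0.$$
So $\Phi$ is a gate. It is non-negative because $\Phi(\xi,\zeta)\ge\Phi(0,\zeta)=\varepsilon b(1-b)$.

In the first case of (a) we have $\lambda=0$, and in the second we have $K=0$. Part (b) follows from $1-\lambda^2\le2P/t$.

For (c), use $h\ge4$, $t\ge4$, $\varepsilon\le1/16$ and $\eta\le h^{-6}$ to get
$$K\ge\big(1-(h+1)\eta\big)\big(1-1/t-\varepsilon\big)\ge1/2.$$
Also $3t\beta\ge3$. Hence $\Phi\ge3(1-\lambda^2)+\lambda^2/2\ge1/2$. ∎

### A.3 Proofs of Section 4

We use the standard hardness of Label Cover (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). For $\sigma\in(0,1/2]$, a 3SAT formula of size $\nu$ can be transformed in time $\nu^{O(\log(1/\sigma))}$ into:

- a biregular bipartite graph $(U,W,E)$;
- label sets $\Sigma_U,\Sigma_W$ of size $\sigma^{-O(1)}$;
- a map $\pi_{uw}:\Sigma_U\to\Sigma_W$ for each edge $uw\in E$.

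A labeling $(a_u),(k_w)$ satisfies $uw$ if $\pi_{uw}(a_u)=k_w$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies at most a $\sigma$ fraction of the edges.

*Proof of Theorem 4.1.* Let $5\le h\le\nu$ and $\sigma=h^{-3}$. Encode the labels $k\in\Sigma_W$ as binary vectors of length $O(\log h)$. Let $\mathcal H$ consist of the maps $\varphi(k)=c_0+\sum_ic_ik_i \bmod h$, one for each coefficient vector over $\mathbb Z_h$. For a uniformly random $\varphi\in\mathcal H$, the values $\varphi(k)$ are uniform and pairwise independent. Indeed, the difference of two values is uniform because it has a coefficient $\pm1$, and it does not involve $c_0$.

Apply Section 3.1 with $s=1$, $d=\lceil1/r\rceil$, $N=|W||\mathcal H|$ and
$$\Lambda=\mathrm{ALL}_{u\in U}\ \mathrm{ONE}_{a\in\Sigma_U}(e_{u,a}).$$
The instance is $r$-spread. At an internal node $v$, index the children by $W\times\mathcal H$. Write $z_{w,\varphi}$ for the single edge in the set $Z$ of child $(w,\varphi)$. With $uw\in E$ and $\varphi\in\mathcal H$ uniform, let
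$$f_v(S)=h\ \mathbb E_{uw,\varphi}\sum_{a\in\Sigma_U}\mathbf 1[\varphi(\pi_{uw}(a))=0]\cdot\mathbf 1[e_{u,a}\in S,\ z_{w,\varphi}\notin S].$$
Then $f=\sum_{v\text{ internal}}q_vf_v$ is a directed cut function.

*Completeness.* Take a labeling that satisfies every edge, and make the root alive. At each alive internal node, select the inputs $e_{u,a_u}$, and make child $(w,\varphi)$ dead exactly when $\varphi(k_w)=0$. A $1/h$ fraction of the children are dead, and $f_v=1$. By Lemma 3.3(d), $\mathrm{OPT}\ge h/2$.

*Soundness.* Suppose the formula is unsatisfiable, and let $S$ be a perfect matching. Dead nodes have $f_v(S)=0$. At an alive internal node, $S$ selects one label $a_u$ for each $u$. Define the following functions on $\mathcal H$ and their scaled inner products:
$$\zeta_w(\varphi)=\mathbf 1[z_{w,\varphi}\notin S],\qquad \chi_k(\varphi)=\mathbf 1[\varphi(k)=0]-\frac1h,\qquad \Delta_{w,k}=h\,\mathbb E_\varphi[\zeta_w\chi_k].$$
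Since all vertices of $W$ have the same degree,
$$f_v(S)=b_v+\mathbb E_{uw}\big[\Delta_{w,\pi_{uw}(a_u)}\big].$$

The $\chi_k$ are orthogonal, with $\mathbb E[\chi_k^2]\le1/h$, and $\mathbb E[\zeta_w^2]\le1$. Bessel's inequality gives $\sum_k\Delta_{w,k}^2\le h$. So we can label each $w$ randomly in such a way that label $k$ has probability at least $\Delta_{w,k}^2/h$. No labeling satisfies more than a $\sigma$ fraction of the edges, and hence
$$\mathbb E_{uw}\big[\Delta^2_{w,\pi_{uw}(a_u)}\big]\le h\sigma=h^{-2}.$$
By Cauchy–Schwarz, $f_v(S)\le b_v+1/h$. The internal nodes have total weight $h$, so Lemma 3.3(c) gives $f(S)\le2$.

*Parameters.* Any ratio above $4/h$ distinguishes the two cases. The size $n$ and the construction time are $\nu^{O(h\log h)}$. Taking $h$ constant proves the first claim. For the second, take $h=\lceil(\log\nu)^{2/\delta}\rceil$. Then $n$ is quasi-polynomial in $\nu$ and $\log n=O(h^{1+\delta})$, so $\log^{1-\delta}n=o(h)$. ∎

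*Proof of Lemma 4.3.* Let $\alpha$ be the largest weight omitted by a member of $\mathcal M(B,\tau)$, and fix any member $M$. Since the instance is $r$-spread, the whole graph has a perfect matching $M'$ with $p(B\setminus M')\ge(1-r)p(B)$.

Both $M$ and $M'\cap B$ cover all interior vertices. Their symmetric difference therefore consists of alternating cycles and at most $\omega/2$ alternating paths. Every edge of $B\setminus M'$ either lies in $B\setminus M$ or is an $M$-edge on one of these cycles or paths.

We have $p(B\setminus M)\le\alpha$. The $M$-edges on the cycles also have total weight at most $\alpha$, since switching all the cycles gives a member of $\mathcal M(B,\tau)$ that omits them. It remains to show that each path $Q$ has $p(M\cap Q)\le2\alpha$. This gives $(1-r)p(B)\le(2+\omega)\alpha$, as required.

Form a digraph whose nodes are the edges of $M$. Each edge of $B\setminus M$ with both ends in $\tau$ gives an arc, possibly a loop, from the $M$-edge at its left end to the $M$-edge at its right end. Members of $\mathcal M(B,\tau)$ correspond to collections of node-disjoint directed cycles, and the omitted $M$-edges are exactly the nodes on the cycles. In particular, every node of positive weight lies on a directed cycle.

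The nodes of $M\cap Q$ form a directed path. Its intersection with any strongly connected component is a subpath. In each component that contains a cycle and meets the path, close this subpath by a simple return path within the component. If the subpath is a single node, use a simple cycle through that node instead. Each resulting closed walk visits every node at most twice, and different walks lie in different components.

Half the sum of these walks is a circulation. It sends at most one unit through each node, and at least $1/2$ through each node of $M\cap Q$ that has positive weight. By the integrality of circulations with unit node capacities, some collection of node-disjoint cycles has weight at least $p(M\cap Q)/2$. Hence $p(M\cap Q)\le2\alpha$. ∎
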